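# On the Tracking Property of the Time-Varying Oja Flow: A Short Proof and a Sharp Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of Ohki's tracking theorem for the time-varying Oja flow, in a corrected form. We assume a continuous diagonalization with a uniform spectral gap, whose eigenvector matrix is bounded together with its inverse and its continuous derivative. One scalar differential inequality then shows that, in eigenvector coordinates, any acute angular neighborhood of the dominant subspace is invariant once the flow parameter is small. Consequently, for $0<\delta<\sqrt2$ and a small parameter, an orthonormal frame starting within Euclidean distance $\delta/\kappa^2$ of the dominant frames stays within $\delta$. Here $\kappa$ is the supremum of the condition number of the eigenvector matrix. For $\kappa=1$ this is the original statement. A constant matrix shows that the original statement fails in general and that the factor $\kappa^2$ is optimal.

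**Keywords:** Oja flow, subspace tracking, invariant cone, linear time-varying systems

## 1. Introduction

Low-rank Kalman-Bucy filters replace a large Riccati equation by a small one on a subspace computed by the Oja flow [2–4]. For a constant matrix with a spectral gap, this subspace converges to the dominant invariant subspace from almost every initial frame [5, 6]. For a time-varying matrix the target moves, and one asks whether a sufficiently fast flow stays near it.

Ohki [1, Theorem 3] addressed this question under five structural conditions. His proof, the only one we know, linearizes the flow and drops the second-order remainder. It then derives a matrix equation for the transverse error and estimates two transition matrices in a variation-of-constants formula.

This paper makes two contributions. The first is a proof without these steps. We follow a single vector of the computed subspace and differentiate its angle to the dominant subspace in eigenvector coordinates. The argument is exact and uses only the first three of the five conditions.

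The second concerns the statement. As printed, it uses the same Euclidean radius for the initial value and for the trajectory, and **in that form it is false**. Under the first three conditions, we prove invariance with the same radius in eigenvector coordinates, where the estimates of [1] are made. We also prove the Euclidean statement with the initial radius divided by $\kappa^2$, and show that no smaller function of $\kappa$ suffices.

Section 2 recalls the earlier theorem and the origins of our tools. Section 3 treats a planar example and then the general case. Section 4 gives the counterexamples, and Section 5 concludes. An elementary comparison of distances is proved in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $e_i$ for the standard basis vectors. For $1\le r<n$, let $\mathrm{St}(r,n):=\{U\in\mathbb R^{n\times r}\mid U^\top U=I_r\}$, $\operatorname{im}U:=U\mathbb C^r$, and $\mathcal F:=\mathbb C^r\times\{0\}\subset\mathbb C^n$. The open ball of radius $\delta$ around $U$ is $\mathcal N_\delta(U)$. For $x\ne0$ and a nonzero subspace $\mathcal S$ with orthogonal projector $P$, put

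$$
\angle(x,\mathcal S):=\arccos\frac{\|Px\|}{\|x\|},\qquad d(x,\mathcal S):=2\sin\frac{\angle(x,\mathcal S)}2 .
$$

Thus $d(x,\mathcal S)^2=2-2\|Px\|/\|x\|$, and $d(x,\mathcal S)$ is the distance from $x/\|x\|$ to the unit sphere of $\mathcal S$. Maxima over a subspace exclude the zero vector.

## 2. Previous Works

For a real $n\times n$ matrix function $A(t)$ and $\varepsilon>0$, the Oja flow is

$$
\varepsilon\dot U=(I_n-UU^\top)A(t)U,\qquad U(t_0)\in\mathrm{St}(r,n). \tag{1}
$$

Let $A(t)=\Psi(t)\Lambda(t)\Psi(t)^{-1}$ with complex $\Psi$ and $\Lambda$. The conditions of [1], imposed for $t\ge t_0$, are the following.

- **(A1)** $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.
- **(A2)** $\Lambda$ is continuous, and $\operatorname{Re}(\lambda_i-\lambda_j)\ge c_1$ for $i\le r<j$, with a constant $c_1>0$.
- **(A3)** $\Psi$ and $\Psi^{-1}$ are bounded and have bounded continuous derivatives.
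- **(A4)** $\Psi^\dagger\Psi$ does not depend on $t$.
- **(A5)** $\Psi^{-1}\mathcal U_r(A(t))$ does not depend on $t$.

Here $\mathcal U_r(A(t))$ is the set of real orthonormal bases of the dominant subspace $\mathcal E(t):=\Psi(t)\mathcal F$. Such bases exist, because $A$ is real and the gap makes $\mathcal E(t)$ closed under complex conjugation.

Theorem 3 of [1] asserts that, for a suitable $\varepsilon$, a solution starting in $\mathcal N_\delta(\bar U(t_0))$ with $\bar U(t_0)\in\mathcal U_r(A(t_0))$ stays in $\mathcal N_\delta(\bar U(t))$. The frame $\bar U(t)$ is not specified there. We take it to be some element of $\mathcal U_r(A(t))$, in agreement with the proof in [1], which estimates only the component transverse to $\mathcal E(t)$.

Our tools are known. The linear representation in Proposition 1 is due to Babaee and Sapsis [7, Theorem 2.4], and is used for constant matrices in [6]. The moving eigenbasis appears in [1] and is standard for slowly varying systems and in adiabatic theory [8, 9]. Invariant cones are the usual test for domination [10, 11], and Eq. (3) is Adler's locking equation [12]. Lemma 3 combines a known distance between frames [13] with an inequality of Wielandt type [14]. We prove everything that we use.

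## 3. Main Results

We first reduce (1) to a linear equation.

**Proposition 1.** *If $A$ is continuous, the solution of (1) exists and lies in $\mathrm{St}(r,n)$ for all $t\ge t_0$. A solution of*

$$
\varepsilon\dot x=A(t)x \tag{2}
$$

*that belongs to $\operatorname{im}U(t)$ at one time does so at all times $t\ge t_0$.*

*Proof.* Put $M:=U^\top AU$. The matrix $N:=I_r-U^\top U$ solves $\varepsilon\dot N=-NM-M^\top N$ with $N(t_0)=0$. Hence $N\equiv0$, so $U$ is bounded and exists globally. If $\varepsilon\dot a=Ma$, then

$$
\varepsilon\tfrac{d}{dt}(Ua)=(AU-UM)a+UMa=A\,Ua .
$$

The value of $a$ at any one time can be chosen freely, so uniqueness for (2) gives the second claim. ∎

The rotating example of [1, Proposition 2] shows what to expect.

**Proposition 2.** *Let $(r,n)=(1,2)$, $\lambda_1>\lambda_2$, $\omega>0$, and*

$$
A(t)=R(t)\operatorname{diag}(\lambda_1,\lambda_2)R(t)^\top,\qquad
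R(t)=\begin{bmatrix}\cos\omega t&\sin\omega t\\-\sin\omega t&\cos\omega t\end{bmatrix}.
$$

*Write $U=R\,[\cos\theta,\ \sin\theta]^\top$ with $\theta$ continuous. Then*

$$
\dot\theta=\omega-\frac{\lambda_1-\lambda_2}{2\varepsilon}\sin2\theta. \tag{3}
$$

*Proof.* By Proposition 1, $U=x/\|x\|$ for a real solution $x$ of (2). The vector $z=R^\top x$ satisfies $\dot z_1=\lambda_1z_1/\varepsilon-\omega z_2$ and $\dot z_2=\lambda_2z_2/\varepsilon+\omega z_1$. Substitute these into $\dot\theta=(z_1\dot z_2-z_2\dot z_1)/\|z\|^2$. ∎

In the general case, (3) survives as an inequality. Define

$$
c_2:=\sup_{t\ge t_0}\|\Psi^{-1}\dot\Psi\|,\qquad \kappa:=\sup_{t\ge t_0}\|\Psi\|\,\|\Psi^{-1}\|,
$$

which are finite by (A3). We measure the tracking error in eigenvector coordinates and in the original coordinates by

$$
\Theta(t):=\max_{x\in\operatorname{im}U(t)}\angle\big(\Psi(t)^{-1}x,\mathcal F\big),\qquad
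\rho(t):=\min_{\bar U\in\mathcal U_r(A(t))}\|U(t)-\bar U\| .
$$

The following lemma compares them. It involves no dynamics, and its proof is in the Appendix.

**Lemma 3.** *Under (A1)–(A3), at each time, $\rho=\max_{x\in\operatorname{im}U}d(x,\mathcal E)\le\sqrt2$ and*

$$
\rho/\kappa\le2\sin(\Theta/2)\le\kappa\rho. \tag{4}
$$

**Theorem 4.** *Assume (A1)–(A3), and let $U$ solve (1).*

**(i)** *Let $0<\beta<\pi/2$, and let $\varepsilon>0$ satisfy*

$$
2\varepsilon c_2<c_1\sin2\beta. \tag{5}
$$

*If $\Theta(t_0)<\beta$, then $\Theta(t)<\beta$ for all $t\ge t_0$.*

**(ii)** *Let $0<\delta<\sqrt2$, and let $\varepsilon>0$ satisfy (5) with $\beta:=2\arcsin(\delta/(2\kappa))$. If $U(t_0)\in\mathcal N_{\delta/\kappa^2}(\bar U(t_0))$ for some $\bar U(t_0)\in\mathcal U_r(A(t_0))$, then for every $t\ge t_0$ there is $\bar U(t)\in\mathcal U_r(A(t))$ with $U(t)\in\mathcal N_\delta(\bar U(t))$.*

*Proof.* (i) Fix $t_1\ge t_0$, and let $x$ be the solution of (2) through a vector attaining $\Theta(t_1)$. Then $z:=\Psi^{-1}x$ never vanishes, and

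$$
\dot z=\Lambda z/\varepsilon+w,\qquad w:=-\Psi^{-1}\dot\Psi z,\qquad \|w\|\le c_2\|z\| .
$$

Split $z=(p,q)$ and $w=(w_r,w_\perp)$ after the $r$-th entry. Put $\theta:=\angle(z,\mathcal F)$, so that $\|p\|=\|z\|\cos\theta$ and $\|q\|=\|z\|\sin\theta$. Let $\mu:=\min_{i\le r}\operatorname{Re}\lambda_i$. Wherever $0<\theta<\pi/2$, conditions (A1) and (A2) give

$$
\tfrac{d}{dt}\|p\|\ge\frac{\mu}{\varepsilon}\|p\|-\|w_r\|,\qquad
\tfrac{d}{dt}\|q\|\le\frac{\mu-c_1}{\varepsilon}\|q\|+\|w_\perp\| .
$$

In the derivative of $\theta=\arctan(\|q\|/\|p\|)$, the terms containing $\mu$ cancel. By the Cauchy-Schwarz inequality,

$$
\dot\theta\le\frac{\|p\|\|w_\perp\|+\|q\|\|w_r\|}{\|z\|^2}-\frac{c_1}{\varepsilon}\frac{\|p\|\|q\|}{\|z\|^2}
\le c_2-\frac{c_1}{2\varepsilon}\sin2\theta. \tag{6}
$$

Proposition 1 gives $x(t_0)\in\operatorname{im}U(t_0)$, so $\theta(t_0)<\beta$. At a first time with $\theta=\beta$ we would have $\dot\theta\ge0$, whereas (5) and (6) give $\dot\theta<0$. There is no such time, and therefore $\Theta(t_1)=\theta(t_1)<\beta$.

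(ii) By (4), $\rho(t_0)<\delta/\kappa^2$ implies $\Theta(t_0)<\beta$. Part (i) and (4) then give $\rho(t)<2\kappa\sin(\beta/2)=\delta$. ∎

Since $\rho\le\sqrt2$ always holds, radii $\delta>\sqrt2$ need no proof. For $\delta=\sqrt2$, apply (ii) with a slightly smaller radius chosen according to $U(t_0)$. Thus, when $\kappa=1$, and in particular when $\Psi$ is unitary, we obtain the statement of [1] as printed, without (A4) and (A5).

The threshold (5) cannot be enlarged. In Proposition 2 we have $c_1=\lambda_1-\lambda_2$ and $c_2=\omega$, and (6) is an equality. If $2\varepsilon c_2>c_1\sin2\beta$, solutions starting just below $\beta$ cross it.

Inequality (6) also yields a bound of the form sought in [1], namely a decaying term plus a term of order $\varepsilon$.

**Corollary 5.** *Under the hypotheses of Theorem 4(i), including $\Theta(t_0)<\beta$, put $\gamma:=c_1\sin(2\beta)/(2\beta)$. Then, for $t\ge t_0$,*

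$$
\rho(t)/\kappa\le\Theta(t)\le\beta\exp\big(-\gamma(t-t_0)/\varepsilon\big)+\varepsilon c_2/\gamma .
$$

*Proof.* The first inequality follows from (4). For the second, take $\theta$ as in the preceding proof with $t_1=t$. Since $\theta<\beta$ and $\sin$ is concave on $[0,\pi]$, (6) gives $\dot\theta\le c_2-\gamma\theta/\varepsilon$ wherever $\theta>0$. Integrate from the last zero of $\theta$ in $[t_0,t]$, or from $t_0$ if there is none. ∎

To compare with [1], split $\Psi^{-1}U$ into its upper $r\times r$ block $K_r$ and its lower block $K_\perp$. Then $\Theta<\pi/2$ exactly when $K_r$ is invertible, and in that case $\tan\Theta=\|K_\perp K_r^{-1}\|$. The proof in [1] estimates the linearization $K_\perp\bar K_r^{-1}$ of this matrix, with $\bar K_r$ fixed, and ends with the enlarged radius $2\delta$. Corollary 5 applies to the nonlinear flow and to every initial frame with $K_r(t_0)$ invertible. For such a frame, any $\delta>0$ and all sufficiently small $\varepsilon$, it gives $\rho(t)<\delta$ after an initial interval of length $O(\varepsilon)$.

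## 4. Counterexamples

We now show that the factor $\kappa^2$ is necessary. The case $m=1$ below refutes the printed form of [1, Theorem 3].

**Proposition 6.** *Let $\kappa>1$ and $1\le m<\kappa^2$. There is a constant $A\in\mathbb R^{4\times4}$ satisfying (A1)–(A5) with $r=2$ and eigenvector condition number $\kappa$, for which the following holds. For every sufficiently small $\delta>0$, some $U(t_0)\in\mathrm{St}(2,4)$ satisfies*

$$
\rho(t_0)<\delta/m,\qquad \rho(t_0+\varepsilon\pi/2)>\delta\quad\text{for every }\varepsilon>0 .
$$

*If $m=1$, this holds for every $\delta\in(0,\sqrt2)$.*

*Proof.* Choose $c>0$ with $g:=\kappa^2\exp(-c\pi/2)>m$, and set

$$
J:=\begin{bmatrix}0&\kappa\\-1/\kappa&0\end{bmatrix},\qquad A:=\operatorname{diag}(J,\ J-cI_2),\qquad
\Psi_0:=\begin{bmatrix}\kappa&\kappa\\ \mathrm i&-\mathrm i\end{bmatrix}.
$$

The matrix $\Psi=\operatorname{diag}(\Psi_0,\Psi_0)$ diagonalizes $A$, with eigenvalues $\pm\mathrm i$ and $-c\pm\mathrm i$. Its condition number is $\kappa$, because $\Psi_0\Psi_0^\dagger=\operatorname{diag}(2\kappa^2,2)$. All five conditions hold, and $\mathcal E=\operatorname{span}\{e_1,e_2\}$.

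For $0<\phi<\pi/2$, take $U(t_0)=[\cos\phi\,e_1+\sin\phi\,e_4,\ e_2]$, so that $\rho(t_0)=2\sin(\phi/2)$. Since $J^2=-I_2$, we have $\exp(J\pi/2)=J$. By Proposition 1, $\operatorname{im}U(t_0+\varepsilon\pi/2)$ therefore contains

$$
\exp(A\pi/2)(\cos\phi\,e_1+\sin\phi\,e_4)=\kappa^{-1}(-\cos\phi\,e_2+g\sin\phi\,e_3).
$$

The angle $\phi'$ of this vector to $\mathcal E$ satisfies $\tan\phi'=g\tan\phi$. Lemma 3 gives $\rho(t_0+\varepsilon\pi/2)\ge2\sin(\phi'/2)$, whatever $\varepsilon$ is.

As $\phi\to0$, the ratio $\sin(\phi'/2)/\sin(\phi/2)$ tends to $g$. Fix $m'\in(m,g)$ and choose $\phi$ with $2\sin(\phi/2)=\delta/m'$. This proves the claim for small $\delta$. If $m=1$, then $\phi'>\phi$ throughout $(0,\pi/2)$, and it suffices to take $\phi$ slightly below $2\arcsin(\delta/2)$. ∎

The freedom to choose $\bar U(t)$ is also necessary, even when $\kappa=1$. Take $r=2$, $\Psi(t)=\operatorname{diag}(R(t),1)$ and $\Lambda=\operatorname{diag}(2,1,0)$, with $R$ as in Proposition 2. Conditions (A1)–(A5) hold, and $U\equiv[e_1,e_2]$ solves (1) for every $\varepsilon$. The transported frame $\Psi(t)[e_1,e_2]$ equals $U$ at $t=0$ but equals $-U$ at $t=\pi/\omega$. Hence one cannot prescribe $\bar U(t)=\Psi(t)\bar K$ with $\bar K$ constant.

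## 5. Conclusion

Under (A1)–(A3), tracking by the Oja flow follows from the scalar inequality (6). For small $\varepsilon$, the radius is preserved in eigenvector coordinates. In Euclidean coordinates it can grow by a factor of at most $\kappa^2$, and this factor is optimal. The effect of the tracking error on the accuracy of the low-rank Kalman-Bucy filter is not addressed here.

## Appendix A. Proof of Lemma 3

For $V\in\mathcal U_r(A)$ and a unit vector $a\in\mathbb C^r$, the vector $Va$ is a unit vector of $\mathcal E$. Hence $d(Ua,\mathcal E)\le\|U-V\|$, which gives $\max_{x\in\operatorname{im}U}d(x,\mathcal E)\le\rho$.

Conversely, take a polar decomposition $V^\top U=QS$, with $Q$ orthogonal and $S$ symmetric positive semidefinite. Put $\bar U:=VQ\in\mathcal U_r(A)$. Then $\bar U^\top U=S$ and $(U-\bar U)^\top(U-\bar U)=2(I_r-S)$. Let $a$ be a unit eigenvector for the smallest eigenvalue $s\ge0$ of $S$. The projection of $Ua$ onto $\mathcal E$ is $\bar USa$, which has norm $s$. Therefore

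$$
\rho^2\le\|U-\bar U\|^2=2-2s=d(Ua,\mathcal E)^2\le2,
$$

which proves the first claim.

For nonzero vectors $u$ and $v$, expanding the squares gives

$$
\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|^2 .
$$

Let $T$ be invertible, let $x$ be a unit vector, and let $y$ be a nearest unit vector in a subspace $\mathcal S$. Apply the identity to $u=Tx$ and $v=Ty$, whose norms are at least $1/\|T^{-1}\|$. This yields

$$
d(Tx,T\mathcal S)\le\|T\|\,\|T^{-1}\|\,d(x,\mathcal S).
$$

Taking $(T,\mathcal S)=(\Psi^{-1},\mathcal E)$ and $(\Psi,\mathcal F)$, and maximizing over $\operatorname{im}U$ and $\Psi^{-1}\operatorname{im}U$ respectively, gives (4). ∎
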